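\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Convex Constraint on the Leader Can Make Closed-Loop Memoryless Stackelberg Games Infinite Dimensional: A Sharp Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum principle for Stackelberg differential games with adapted closed-loop memoryless information rests on a reduction: the leader's problem is replaced by a control problem whose state consists of the original state and the follower's adjoint variable. We show that, once the leader's control is confined to an interval, this reduction can fail in a way that no finite number of additional state variables repairs.

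The games we use are scalar, with dynamics $\dd x=(u+v)\dd t+\sigma\dd W$. The follower pays a quadratic control cost and a terminal cost which is either linear, or quadratic with $\sigma=0$. Consider the deterministic plans that the leader can implement without randomizing. We ask how many bits must be recorded at an intermediate time so that the past of one plan can be joined to the future of any other with the same record, leaving the follower an incentive of at most $\delta$ to deviate. For unconstrained strategies and bounded plans, $O(\log(1/\delta))$ bits are enough. For every nondegenerate compact control interval, every gain bound, every horizon and every initial state, the answer is of exact order $\delta^{-1/2}$. In particular, there is no exact continuous finite-dimensional state, and no bounded one that is H\"older stable.
\end{abstract}

\section{Introduction}

In the hierarchical game introduced by von Stackelberg \cite{S}, a leader commits to a strategy and a follower replies optimally. If the leader of a differential game may react to the current state, her strategy has two roles. It prescribes her action along the intended trajectory, and it threatens the follower away from that trajectory. She therefore optimizes over functions of the state, and it is important to know whether this problem can be turned into an ordinary control problem.

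Let us recall the work closest to ours. Papavassilopoulos and Cruz \cite{PC} observed that the follower's necessary conditions involve only the value and the first derivative of the leader's strategy along the trajectory. Taking these two quantities as controls, they obtained a classical control problem for the state $x$ and the follower's adjoint variable $p$. Bensoussan, Chen and Sethi \cite{BCS} carried this reduction over to stochastic games with \emph{adapted closed-loop memoryless} (ACLM for short) information. Zhang and Zhang \cite[Section 2.2 and Theorem 2.1]{ZZ} formulated it for controlled diffusion, for strategies with values in a closed convex set $\Gamma_1$, and under a gain bound $|\partial u/\partial x|<K$. Both stochastic papers postulate that the follower's Hamiltonian system is uniquely solvable for every strategy. Hern\'andez et al.\ \cite{HHHP} studied strategies that depend on the whole path of the state. They reduced the leader's problem to a stochastic target problem with one additional state, the follower's continuation utility. In their illustrative example the leader's control lies in an interval, and they obtain an explicit ACLM value only for a restricted version of the problem.

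A related discussion has taken place in contract theory. It has been known since Mirrlees \cite{M} that first-order conditions may overlook profitable large deviations. Fernandes and Phelan \cite{FP} and Doepke and Townsend \cite{DT} deal with persistent hidden information by keeping one continuation value for each hidden state. These results suggest that, if the pair $(x,p)$ is insufficient, the state should be enlarged. They do not tell us how much enlargement an ACLM game requires, and we know of no earlier lower bound for this question.

Our test for a reduction is the following. In a control problem, two feasible trajectories which have the same state at a time $t_0$ can be spliced at $t_0$. Hence the state of a reduction that describes what the leader can implement, whatever her cost may be, has to determine which pasts are compatible with which futures. For the two scalar games of Section \ref{sec2}, with $\Gamma_1$ a nondegenerate compact interval, our contributions are as follows.

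\begin{itemize}
\item To splice deterministic implementable plans with follower's regret at most $\delta$, order $\delta^{-1/2}$ bits are necessary and sufficient (Theorem \ref{main}). This holds for all $K$, $T$ and $x_0$. Without the constraint, $(x,p)$ is an exact state and $O(\log(1/\delta))$ bits suffice for bounded plans (Proposition \ref{free}).

\item The lower bound comes from an explicit family of plans, indexed by a ball of $C^2$ functions and having the same $(x,p)$ at $t_0$. The past indexed by $f$ fits the future indexed by $g$ if $f\le g$. Otherwise the follower gains $\max(f-g)$, up to an arbitrarily small error (Theorem \ref{family}).

\item As a result, no continuous finite-dimensional state permits exact splicing, and no bounded one permits splicing with a H\"older error. For quadratic tracking costs, computing the leader's value to accuracy $\varepsilon$ requires at least order $\varepsilon^{-1/4}$ bits to be exchanged across $t_0$, however many forward and backward passes are made (Theorem \ref{nored}).
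\end{itemize}

Section \ref{sec2} formulates the games and treats the unconstrained case. Section \ref{sec3} contains the main results and the proofs of the lower bounds. Section \ref{sec4} discusses their scope. Two quoted results and the proof of the matching upper bound are placed in the Appendix.

\section{Preliminaries}\label{sec2}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. Denote by $\mathcal M^2$ the space of real progressively measurable processes $w$ with $\E\int_0^Tw^2\dd t<\infty$. We fix $x_0\in\R$, $K>0$, times $0<t_0<T$, and a closed interval $\Gamma_1$ with nonempty interior. The positive constants $c$, $C$, and those in $O(\cdot)$, depend only on these data and may change from line to line.

\subsection{ACLM information structure}

The state equation and the follower's cost are
\begin{equation}\label{game}
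\dd x=\big[\bu(t,x)+w\big]\dd t+\sigma\,\dd W,\quad x(0)=x_0,\qquad
\mathcal J_2(\bu,w)=\E\Big[\frac12\int_0^Tw^2\dd t+\Phi(x(T))\Big].
\end{equation}
The follower chooses $w\in\mathcal M^2$, and we write $x^w$ for the resulting state. As in \cite{ZZ}, the leader's strategy set $\mathcal U$ consists of the progressively measurable fields $\bu(t,x)$ with values in $\Gamma_1$ which are $C^1$ in $x$ and satisfy $|\partial_x\bu|<K$. We also require $\bu(\cdot,0)\in\mathcal M^2$. Throughout, one of the following holds.

\begin{description}
\item[(Q)] $\Phi(x)=x^2/2$ and $\sigma=0$.
\item[(L)] $\Phi(x)=x$ and $\sigma\in\R$.
\end{description}

Case (Q) has the dynamics and the follower's cost of \cite[Section 3.2]{ZZ}, with $B_1=B_2=R_2=\Phi_2=1$ and the other coefficients equal to zero. Case (L) is the follower's problem in the example of \cite[Section 2]{HHHP}, up to normalization and without the bound on the follower's control.

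In case (L), replace $x$ by $x-\sigma W$ and $\bu(t,x)$ by $\bu(t,x+\sigma W(t))$. This is a bijection of $\mathcal U$ which changes neither the control processes nor $\mathcal J_2$. We therefore take $\sigma=0$ from now on, and the word ``nonrandom'' refers to these coordinates. Both players may still use random strategies.

\subsection{Plans and splicing}

A \emph{plan} is a pair $o=(u,v)$ of bounded measurable deterministic functions on $[0,T]$, with $u(t)\in\Gamma_1$. Its trajectory is $x_o(t)=x_0+\int_0^t(u+v)\dd s$. A strategy $\bu\in\mathcal U$ \emph{supports} $o$ if $\bu(t,x_o(t))=u(t)$. The \emph{regret} of the plan is
\[
\mathcal R(o)=\inf_{\bu\text{ supports }o}\Big[\mathcal J_2(\bu,v)-\inf_{w\in\mathcal M^2}\mathcal J_2(\bu,w)\Big].
\]
We call $o$ \emph{implementable} if $v$ is the unique optimal response to some nonrandom strategy supporting $o$. Let $\mathcal I$ be the set of implementable plans. The \emph{splice} $o\oplus o'$ is the plan that equals $o$ on $[0,t_0]$ and $o'$ on $(t_0,T]$.

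\medskip
\noindent\textbf{Problem (S)} Given $\delta>0$, find the least number $N(\delta)$ of classes in a partition of $\mathcal I$ such that $\mathcal R(o\oplus o')\le\delta$ whenever $o$ and $o'$ lie in the same class.
\medskip

Thus $\log_2N(\delta)$ is the number of bits that a state at time $t_0$ has to contain.

We shall repeatedly use the following computation. Let $\bu$ support $o=(u,v)$, and put
\[
p=-v,\qquad \pi(t,y)=\bu(t,x_o(t)+y)-u(t).
\]
The deviation $y=x^w-x_o$ satisfies
\begin{equation}\label{dev}
\dot y=\pi(t,y)+w+p,\qquad y(0)=0.
\end{equation}
By convexity of $\Phi$,
\begin{equation}\label{excess}
\mathcal J_2(\bu,w)-\mathcal J_2(\bu,v)\ge\E\,\mathcal E(w),\qquad
\mathcal E(w):=\frac12\int_0^T(w^2-p^2)\dd t+\Phi'(x_o(T))\,y(T).
\end{equation}
For a $C^1$ function $\psi(t,y)$, completing the square along (\ref{dev}) gives
\begin{equation}\label{id}
\frac12(w^2-p^2)+\frac{\dd}{\dd t}\psi(t,y)=\frac12(w+\psi_y)^2+\mathcal L_\pi\psi,\qquad
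\mathcal L_\pi\psi:=\psi_t-\frac12(\psi_y-p)^2+\pi\psi_y.
\end{equation}
Suppose that $\psi$ is only piecewise $C^1$ in time, with $\psi(0,0)=0$ and $\psi(T,y)=\Phi'(x_o(T))y$. Then $\mathcal E(w)$ equals the integral of the right side of (\ref{id}) plus the sum of the jumps $\psi(t+,y(t))-\psi(t-,y(t))$.

\subsection{The unconstrained case}

By the maximum principle, every implementable plan satisfies
\begin{equation}\label{FO}
v=-p,\qquad \dot p=-\theta p,\qquad p(T)=\Phi'(x_o(T)),\qquad|\theta|<K,
\end{equation}
with $\theta(t)=\partial_x\bu(t,x_o(t))$. For deterministic plans, (\ref{FO}) is the state equation of the reduced problem in \cite{PC,BCS,ZZ}.

\begin{proposition}\label{free}
Let $\Gamma_1=\R$. A plan is implementable if and only if it satisfies (\ref{FO}) for some measurable $\theta$. Moreover, for $o=(u,v)$ and $o'=(u',v')$ in $\mathcal I$,
\[
\mathcal R(o\oplus o')\le C\big(|x_o(t_0)-x_{o'}(t_0)|^2+|v(t_0)-v'(t_0)|^2\big).
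\]
In particular, $O(\log(1/\delta))$ bits solve Problem (S) on any uniformly bounded subset of $\mathcal I$, with a constant that also depends on the bound.
\end{proposition}

\paragraph{Proof.}
Let $o$ and $o'$ satisfy (\ref{FO}). Splice their functions $p$ and $\theta$, and support $o\oplus o'$ by the affine strategy $\pi=\theta y$. Since $\mathcal L_\pi(py)=0$, identity (\ref{id}) gives
\[
\mathcal E(w)=\frac12\|w+p\|_{L^2}^2+\big[p(t_0+)-p(t_0-)\big]y(t_0)+\big[\Phi'(x_{o\oplus o'}(T))-\Phi'(x_{o'}(T))\big]y(T).
\]
Taking $o=o'$ shows that $o$ is implementable. In general, the last bracket is at most $|x_o(t_0)-x_{o'}(t_0)|$ in absolute value, and $\sup|y|\le C\|w+p\|_{L^2}$ by Gronwall's inequality. The estimate follows. The last assertion is obtained by rounding $(x_o(t_0),v(t_0))$.\hfill$\Box$

\section{Games with an interval constraint on the leader}\label{sec3}

Here is our main result.

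\begin{theorem}\label{main}
Assume (Q) or (L), and let $\Gamma_1=[a,b]$ with $-\infty<a<b<\infty$. For all $x_0\in\R$, $K>0$ and $0<t_0<T$, there exist $c,C,\delta_0>0$ such that
\[
c\,\delta^{-1/2}\le\log N(\delta)\le C\,\delta^{-1/2},\qquad 0<\delta\le\delta_0.
\]
\end{theorem}

The upper bound is proved in Appendix \ref{appB}. The construction behind the lower bound needs only one finite endpoint.

\begin{description}
\item[(H)] $b:=\sup\Gamma_1<\infty$ and $\Phi'(x_0+bT)>0$.
\end{description}

For a compact interval, (H) is no restriction. In case (L) it is automatic. In case (Q), if it fails then $x_0+aT<0$, and it holds after the reflection $(x,u,v)\mapsto-(x,u,v)$.

For $r>0$, let
\[
\mathcal G_r=\{f\in C^2(\R):\ f=0\text{ outside }[r,2r],\ |f''|\le1\}.
\]

\begin{theorem}\label{family}
Assume (Q) or (L), and (H). There exist $r,\eta_0,C>0$ such that, for each $\eta\in(0,\eta_0]$, there are plans $o_f$, $f\in\mathcal G_r$, with the following properties.
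\begin{enumerate}
\item[(i)] The plans are bounded by $C$, and $f\mapsto o_f$ is continuous from $C^2$ to $L^\infty$. They have the same follower's control, the same state at $t_0$ and at $T$, and they coincide near $t_0$. Every splice $o_f\oplus o_g$ satisfies (\ref{FO}).
\item[(ii)] If $f\le g$, then $o_f\oplus o_g\in\mathcal I$. In particular, $o_f\in\mathcal I$.
\item[(iii)] Let $(u,v)=o_f\oplus o_g$. For all $\bu\in\mathcal U$ and $w\in\mathcal M^2$,
\[
\mathcal J_2(\bu,w)-\inf\mathcal J_2(\bu,\cdot)\ge\max(f-g)-C\eta-C\,\E\int_0^T\big(|\bu(t,x^w)-u|+|w-v|\big)\dd t.
\]
In particular, $\mathcal R(o_f\oplus o_g)\ge\max(f-g)-C\eta$.
\end{enumerate}
\end{theorem}

Let us explain the idea. If the leader plays $b-\Delta(t)$ on the path, she can answer a deviation $y>0$ by raising her control by at most $\min\{Ky,\Delta(t)\}$. We choose $\Delta$ so that, under this threat, the follower is indifferent between obeying and each of a continuum of excursions which leave the path before $t_0$ and rejoin it after $t_0$. The function $f$ moves cost from one half of an excursion to the other, by an amount that can be chosen separately for each excursion.

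\subsection{A Hamilton--Jacobi equation with a free boundary}

By (H), we can fix an interior point $u_0$ of $\Gamma_1$ and a number $\lambda>0$ with
\begin{equation}\label{lam}
\lambda=\Phi'\big(x_0+(u_0-\lambda)T\big).
\end{equation}
In case (L) take $\lambda=1$. In case (Q) take $u_0$ close to $b$ and $\lambda=(x_0+u_0T)/(1+T)$. Put $d_0=b-u_0>0$.

Let $\ell>0$ be sufficiently small, depending only on the data. Until the end of the proof of Theorem \ref{family}, constants are independent of $\ell$, $f$, $g$ and $\eta$. Set
\[
r=\ell^3,\quad\eta_0=\ell^2,\quad t_\pm=t_0\pm\ell,\quad I=[t_-,t_+],\quad I_-=[t_-,t_0],\quad I_+=[t_0,t_+].
\]
Write $\bar t$ for the point of $I$ nearest to $t$, and define
\[
p(t)=\lambda e^{K(t_+-\bar t)/2},\qquad p_0=p(t_0).
\]
Then $p=\lambda+O(\ell)$ on $[0,T]$, $\dot p=-Kp/2$ on $I$, and $p=\lambda$ on $[t_+,T]$.

\begin{proposition}\label{HJ}
For each $f\in\mathcal G_r$ there are a $C^1$ function $\beta_f:I\to[0,C\ell^2]$ and a function $\varphi=\varphi_f$, of class $C^1$ on each of $I_\pm\times[0,\infty)$, such that
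\begin{equation}\label{hj}
\mathcal L_{K\min\{y,\beta_f(t)\}}\,\varphi=0,\quad\varphi(t,0)=0,\quad\varphi_y(t,0)=p(t),\quad\varphi(t_0,y)=p_0y+f(y).
\end{equation}
Moreover,
\begin{equation}\label{est}
|\varphi_y-p|\le C\ell\ \text{ everywhere},\qquad(\varphi_y-p)^2\le(1+C\ell)\lambda Ky\ \text{ at }t=t_\pm.
\end{equation}
The map $f\mapsto\beta_f$ is continuous from $C^2$ to $C(I)$, and $\beta_f(t)$ is independent of $f$ for $|t-t_0|\le\ell^2$.
\end{proposition}

\paragraph{Proof.}
(\textbf{Inner solutions}) For $q>0$ put
\[
Y(q)=\frac{q^{-3}+3q-4}{6K},\qquad F(q)=\frac{(q-q^{-1})^2}{4K}.
\]
Then $Y'(q)=(1-q^{-4})/(2K)$, and direct calculation gives
\begin{equation}\label{alg}
F'=qY',\qquad KF=\tfrac32KqY-\tfrac12(q-1)^2,\qquad\tfrac32KY+\tfrac12KqY'=q-1.
\end{equation}
Near $q=1$ we also have
\begin{equation}\label{taylor}
KY(q)=(q-1)^2\big(1+O(|q-1|)\big).
\end{equation}
The function $Y$ maps each of $(0,1]$ and $[1,\infty)$ bijectively onto $[0,\infty)$. Let $Q_-$ and $Q_+$ be the respective inverses, and define
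\[
\varphi^\pm(t,y)=p^2F(Q),\qquad Q=Q_\pm(y/p),\qquad (t,y)\in I\times[0,\infty).
\]
The first identity in (\ref{alg}) shows that $\varphi^\pm$ is $C^1$ up to $y=0$, with
\[
\varphi_y^\pm=pQ,\qquad\varphi_t^\pm=-\tfrac K2p^2\big(2F(Q)-QY(Q)\big).
\]
The second identity then gives $\mathcal L_{Ky}\varphi^\pm=0$.

(\textbf{The free boundary}) For $t\in I$, the map $\zeta\mapsto\xi=\zeta-(t-t_0)f'(\zeta)$ has derivative at least $1/2$ and fixes every point outside $(r,2r)$. Define
\[
S(t,\xi)=f(\zeta)-\tfrac12(t-t_0)f'(\zeta)^2.
\]
Then $S\in C^2(I\times\R)$, $S$ vanishes for $\xi\notin[r,2r]$, and
\[
S_\xi=f'(\zeta),\quad S_t=\tfrac12S_\xi^2,\quad S(t_0,\cdot)=f,\quad|S_\xi|\le r,\quad|S_{\xi\xi}|\le2.
\]
We determine functions $q(t)$ and $X(t)$ on $I$ from
\begin{equation}\label{fit}
pq=p_0+S_\xi\big(t,X+pY(q)\big),\qquad\dot X=p_0-p-KpY(q),\qquad X(t_0)=0.
\end{equation}
Note that $p_0/p=e^{K(t-t_0)/2}$. For fixed $(t,X)$, the map
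\[
q\mapsto\big[p_0+S_\xi(t,X+pY(q))\big]/p
\]
therefore sends $[1-K\ell,1+K\ell]$ into itself. Its Lipschitz constant there is at most $2\max|Y'|=O(\ell)$. Its unique fixed point is a $C^1$ function of $(t,X)$ with bounded derivatives. Hence (\ref{fit}) has a unique $C^1$ solution with $|q-1|\le K\ell$, and this solution depends continuously on $f$. Put
\[
\beta=\beta_f=pY(q)=O(\ell^2).
\]

We have $|q-p_0/p|\le r/\lambda$. If $|t-t_0|\le\ell^2$, it follows that $q-1=O(\ell^2)$, so $X$ and $\beta$ are $O(\ell^4)$ and $X+\beta<r$. Thus $S_\xi=0$ in (\ref{fit}) and $q=p_0/p$, independently of $f$. If $|t-t_0|\ge\ell^2$, then $|p_0/p-1|\ge c\ell^2>r/\lambda$. In both cases $q-1$ has the sign of $t-t_0$. Consequently,
\[
q=Q_\pm(\beta/p)\ \text{ on }I_\pm,\qquad\beta(t_0)=0.
\]

(\textbf{Outer solution and gluing}) Define
\[
\varphi^{\rm out}(t,y)=p_0y+S(t,y+X(t))+\int_{t_0}^t\big[\tfrac12(p_0-p)^2-p_0K\beta\big]\dd s.
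\]
Using $\dot X=p_0-p-K\beta$, we find
\[
\mathcal L_{K\beta}\varphi^{\rm out}=S_t-\tfrac12S_\xi^2=0.
\]
On the curve $y=\beta(t)$, $t\in I_\pm$, the $y$-derivatives of $\varphi^\pm$ and $\varphi^{\rm out}$ both equal $pq$, by (\ref{fit}). The two equations coincide on this curve, so the $t$-derivatives agree as well. The difference $\varphi^\pm-\varphi^{\rm out}$ is therefore constant along the curve, and it vanishes at $(t_0,0)$. For $t\in I_\pm$ let $\varphi=\varphi^\pm$ when $y\le\beta(t)$, and $\varphi=\varphi^{\rm out}$ when $y\ge\beta(t)$. This function is $C^1$ on $I_\pm\times[0,\infty)$ and satisfies (\ref{hj}).

For $y\le\beta$ we have $\varphi_y=pQ$, where $Q$ lies between $1$ and $q$. For $y\ge\beta$ we have $|\varphi_y-pq|\le2r$. This proves the first estimate in (\ref{est}). For $y\le\beta$, (\ref{taylor}) gives $(\varphi_y-p)^2=(1+O(\ell))pKy$. At $t=t_\pm$ we have $|q-1|\ge c\ell$, so for $y\ge\beta$,
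\[
(\varphi_y-p)^2\le(1+C\ell^2)p^2(q-1)^2\le(1+C\ell)pK\beta\le(1+C\ell)pKy.
\]
This proves the second estimate.\hfill$\Box$

\subsection{The proof of Theorem \ref{family}}

\paragraph{Proof.}
(\textbf{The plans}) Let $o_f=(u_f,-p)$, where
\[
u_f=b-K(\beta_f+\eta)\quad\text{on }I.
\]
On each of $[0,t_-)$ and $(t_+,T]$ let $u_f$ be constant. The two constants are chosen so that $u_f-p$ has mean $u_0-\lambda$ over $[0,t_0]$ and over $[t_0,T]$. They equal $u_0+O(\ell)$, so $u_f$ takes values in $\Gamma_1$.

All splices have the same states at $t_0$ and at $T$, and (\ref{lam}) gives $\Phi'(x(T))=\lambda=p(T)$. They satisfy (\ref{FO}) with $\theta=\frac K2\mathbf 1_I$. The rest of (i) follows from Proposition \ref{HJ}.

Fix $f,g\in\mathcal G_r$ and put $o=(u,v)=o_f\oplus o_g$. From now on $\beta$, $q$, $X$, $\varphi^{\rm out}$ and $\varphi$ denote the objects built from $f$ on $I_-$ and from $g$ on $I_+$.

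\medskip
(\textbf{The implementing strategy}) Assume that $f\le g$. We define
\[
\bu(t,x)=u(t)+\pi(t,x-x_o(t))
\]
with the following function $\pi$.

For $t\in I$, put $L=\beta(t)+\eta\le1$, $\epsilon=\eta/12$ and $K_1=K(1-\eta/6)$. Let $\pi(t,0)=0$, and let $\pi_y(t,\cdot)$ be the continuous piecewise linear function with nodes
\[
(-\epsilon,0),\quad(0,K/2),\quad(\epsilon,K_1),\quad(L-\epsilon,K_1),\quad(L,0),
\]
equal to zero outside $[-\epsilon,L]$. Then $0\le\pi_y<K$ and $-K\eta\le\pi\le KL$. Moreover,
\begin{equation}\label{pi}
\pi\ge K\min\{y,L\}-\tfrac13K\eta\quad(y\ge0),\qquad\pi\ge\tfrac12Ky\quad(y\le\eta).
\end{equation}
The first inequality follows from $\pi\ge K_1(\min\{y,L\}-2\epsilon)$. For $y\le L-\epsilon$, the second follows by comparing $\pi_y$ with $K/2$. For $L-\epsilon\le y\le\eta$ it follows from the first, since then $y\ge2\eta/3$.

For $t\notin I$, put
\[
\pi(t,y)=\frac3{4\eta}\int_{y-\eta}^y\min\{Kz^+,d_0\}\dd z,\qquad m(y)=\min\{K(y-\eta)^+,d_0\}.
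\]
Here $\pi$ is $C^1$ in $y$, $\pi(t,0)=0$, $0\le\pi_y\le\frac34K$ and $\frac34m\le\pi\le\frac34d_0$.

On $I$, the values of $\bu$ lie in $[b-C\ell^2,b]$. Outside $I$ they lie in $[u_0-C\ell,b]$. Thus $\bu$ is a nonrandom element of $\mathcal U$ which supports $o$.

\medskip
(\textbf{Verification}) Define
\[
\psi(t,y)=\begin{cases}p(t)\,y,&y\le\eta,\\ p(t)\,\eta+\varphi(\bar t,y-\eta),&y\ge\eta.\end{cases}
\]
By (\ref{hj}), $\psi$ is $C^1$ on each of the four time intervals cut out by $t_-$, $t_0$ and $t_+$. Its only jump is at $t_0$, and equals $(g-f)(y-\eta)\ge0$.

Let $t\in I$. For $y\le\eta$, (\ref{pi}) gives $\mathcal L_\pi\psi=p(\pi-Ky/2)\ge0$. For $y\ge\eta$, we use (\ref{hj}), (\ref{pi}) and $\psi_y\ge\frac34p$ to get
\[
\mathcal L_\pi\psi=-\tfrac12Kp\eta+\psi_y\big(\pi-K\min\{y-\eta,\beta\}\big)\ge-\tfrac12Kp\eta+\tfrac34p\cdot\tfrac23K\eta=0.
\]
Let $t\notin I$. Then $\psi_t=0$, and the two estimates in (\ref{est}) give $(\psi_y-p)^2\le(1+C\ell)\lambda m(y)$. Hence
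\[
\mathcal L_\pi\psi\ge\big(\tfrac34-\tfrac12-C\ell\big)\lambda m(y)\ge\tfrac\lambda8m(y).
\]
On $(t_+,T]$, the function $\lambda y$ also satisfies $\mathcal L_\pi(\lambda y)=\lambda\pi\ge\frac\lambda8m(y)$.

Fix a sample path of a control $w$, and let $y$ solve (\ref{dev}). Choose a time $t_*$ at which $y$ attains its minimum $y_*$ over $[t_+,T]$. There are two cases.

If $K(y_*-\eta)>d_0$, then $\pi\ge\frac34d_0$ along the path on $(t_+,T]$. We apply (\ref{id}) with the function $\lambda y$ on all of $[0,T]$. Since $\pi\ge-K\eta\geq -K\ell^2$ everywhere,
\[
\mathcal E(w)\ge\int_0^T\big[\lambda\pi-\tfrac12(\lambda-p)^2\big]\dd t\ge\tfrac34\lambda d_0(T-t_+)-C\ell^2>0.
\]

If $K(y_*-\eta)\le d_0$, let $\tilde\psi=\psi$ before $t_*$ and $\tilde\psi=\lambda y$ from $t_*$ on. By (\ref{est}), the jump at $t_*$ is at least $-C\ell(y_*-\eta)^+$. Also $m(y(t))\ge K(y_*-\eta)^+$ on $[t_+,T]$. Therefore
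\[
\mathcal E(w)\ge\frac12\int_0^T(w+\tilde\psi_y)^2\dd t+\Big[\frac{\lambda K}8(T-t_+)-C\ell\Big](y_*-\eta)^+\ge0.
\]
Equality forces $w=-\tilde\psi_y$ a.e. As long as $y<\eta$, this means $w=-p$, so that $\dot y=\pi(t,y)$ and $y=0$. Thus $y$ never reaches $\eta$, and $w=v$ a.e.

By (\ref{excess}), $v$ is the unique optimal response to $\bu$. This proves (ii).

\medskip
(\textbf{The excursions}) Now let $f,g$ be arbitrary, and choose $\zeta\in[r,2r]$ with $(f-g)(\zeta)=\max(f-g)$. We construct deterministic functions $y(t)\ge0$ and $P(t)$, moving away from $t_0$ in both directions. Write $h=f$ on $I_-$ and $h=g$ on $I_+$.

On each side, begin with the \emph{outer arc}
\[
y(t)=\zeta-(t-t_0)h'(\zeta)-X(t),\qquad P=p_0+h'(\zeta).
\]
Along it, $P=\varphi^{\rm out}_y(t,y)$, $\dot y=K\beta+p-P$ and $y+X\in[r,2r]$. At $t_0$ we have $y=\zeta>\beta$. At $|t-t_0|=\ell/4$ we have
\[
X=\int_{t_0}^t(p_0-p)\dd s+O(\ell^3)\ge c\ell^2>2r,
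\]
and so $y<0$. We end the outer arc at the time $t'$ nearest to $t_0$ on that side at which $y=\beta$. Then $|t'-t_0|<\ell/4$.

Continue away from $t_0$ with the \emph{inner arc}
\[
Q(t)=q(t')e^{-K(t-t')/2},\qquad y=pY(Q),\qquad P=pQ,
\]
until $Q=1$. This happens at $t''=t'+\frac2K\log q(t')$. Since $t''-t_0=2(t'-t_0)+O(\ell^3)$, we have $t''\in I$. Along the inner arc $P=\varphi_y^\pm(t,y)$, and the third identity in (\ref{alg}) gives $\dot y=Ky+p-P$. Beyond $t''$, put $y=0$ and $P=p$.

The resulting function $y$ is Lipschitz and vanishes at $0$ and $T$. We have $y=O(\ell^2)$, $P=\lambda+O(\ell)$ and
\[
\dot y=\bar\pi+p-P,\qquad\text{where }\bar\pi=K\beta\text{ on the outer arcs and }\bar\pi=Ky\text{ elsewhere}.
\]
On each arc apply (\ref{id}) with $w=-P$ and with $\varphi^{\rm out}$ or $\varphi^\pm$, as appropriate. The right side vanishes, and the two functions agree at $(t',\beta(t'))$. Hence
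\begin{equation}\label{gain}
\frac12\int_0^T(P^2-p^2)\dd t=\varphi_g(t_0,\zeta)-\varphi_f(t_0,\zeta)=-\max(f-g).
\end{equation}

\medskip
(\textbf{No strategy deters the excursion}) Let $\bu\in\mathcal U$ and $w\in\mathcal M^2$ be arbitrary. Put
\[
\hat u=\bu(t,x^w),\qquad\hat\pi=\bu(t,x^w+y)-\hat u,\qquad\tilde w=w+\dot y-\hat\pi.
\]
Then $\tilde w\in\mathcal M^2$ and $x^{\tilde w}=x^w+y$, so the terminal state is unchanged. The gain bound gives $|\hat\pi|\le Ky$. On $I$, the control constraint gives
\[
\hat\pi\le b-\hat u\le K\beta+K\eta+|\hat u-u|.
\]
Thus $e:=\bar\pi-\hat\pi$ satisfies $|e|\le C\ell^2$ and $e\ge-K\eta-|\hat u-u|$.

Since $\tilde w=(w-v)-P+e$ and $w=(w-v)-p$, we obtain
\begin{align*}
\tfrac12(\tilde w^2-w^2)&=\tfrac12(P^2-p^2)-e\,(P-e/2)+(w-v)(p-P+e)\\
&\le\tfrac12(P^2-p^2)+C\big(\eta+|\hat u-u|+|w-v|\big),
\end{align*}
where we used $0<P-e/2\le C$. Integrating, taking expectations and using (\ref{gain}) proves (iii).\hfill$\Box$

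\subsection{Lower bounds for reductions}

From now on $\ell$ and $r$ are fixed, so they depend only on the data.

\paragraph{Proof of the lower bound in Theorem \ref{main}.}
We may assume (H). Fix a nonzero $C^2$ function $\phi\ge0$ supported in $[0,1]$, with $|\phi''|\le1$. For $n\ge1$ and $A\subset\{0,\dots,n-1\}$, put
\[
f_A(y)=\frac{r^2}{n^2}\sum_{j\in A}\phi\Big(\frac{n(y-r)}r-j\Big).
\]
Then $f_A\in\mathcal G_r$. If $A\subset B$, then $f_A\le f_B$. Otherwise $\max(f_A-f_B)=r^2n^{-2}\max\phi$.

Choose $\eta$, depending only on $n$ and the data, so that the term $C\eta$ in Theorem \ref{family}(iii) is at most half of this number. Writing $o_A=o_{f_A}\in\mathcal I$, we get
\begin{equation}\label{sets}
A\subset B\ \Rightarrow\ o_A\oplus o_B\in\mathcal I,\qquad A\not\subset B\ \Rightarrow\ \mathcal R(o_A\oplus o_B)\ge c_0n^{-2},
\end{equation}
where $c_0=\frac12r^2\max\phi$. If $A\ne B$, one of the two inclusions fails. So when $c_0n^{-2}>\delta$, the $2^n$ plans $o_A$ must lie in different classes. Taking the largest such $n$ gives $\log N(\delta)\ge c\,\delta^{-1/2}$ for small $\delta$.\hfill$\Box$

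\medskip
For a target plan $(\bar u,\bar v)$, consider the leader's tracking problem
\begin{equation}\label{track}
V(\bar u,\bar v)=\inf\ \E\int_0^T\big(|\bu(t,x^w)-\bar u|^2+|w-\bar v|^2\big)\dd t,
\end{equation}
where the infimum is over all $\bu\in\mathcal U$ and all optimal responses $w$ to $\bu$.

\begin{theorem}\label{nored}
Under the assumptions of Theorem \ref{main}, the following hold for every $d\ge1$.
\begin{enumerate}
\item[(i)] Let $\Sigma:\mathcal I\to[0,1]^d$ be any map, and let $\varpi$ be a nondecreasing function such that $\mathcal R(o\oplus o')\le\varpi(|\Sigma(o)-\Sigma(o')|_\infty)$ for all $o,o'\in\mathcal I$. Then
\[
\varpi(1/k)\ge c\,(d\log k)^{-2},\qquad k=2,3,\dots.
\]
In particular, $\varpi$ cannot be a H\"older modulus.
\item[(ii)] If $\Sigma:\mathcal I\to\R^d$ is continuous for the $L^\infty$ norm, there are $o,o'\in\mathcal I$ with $\Sigma(o)=\Sigma(o')$ and $\mathcal R(o\oplus o')>0$.
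\item[(iii)] Suppose that one party knows the target in (\ref{track}) on $[0,t_0]$ and another knows it on $(t_0,T]$. For small $\varepsilon$, any protocol that computes $V$ within $\varepsilon$ with probability at least $2/3$ exchanges at least $c\,\varepsilon^{-1/4}$ bits in the worst case. This holds already for uniformly bounded targets satisfying (\ref{FO}), for which the reduced problem has value zero.
\end{enumerate}
\end{theorem}

\paragraph{Proof.}
(i) Divide $[0,1]^d$ into $k^d$ cubes of side $1/k$. Their preimages show that $N(\delta)\le k^d$ for every $\delta>\varpi(1/k)$. The lower bound in Theorem \ref{main} gives $\varpi(1/k)\ge\min\{\delta_0,c^2(d\log k)^{-2}\}$, which implies the claim.

(ii) We may assume (H). Take a $(d+1)$-dimensional space of $C^2$ functions supported in $[r,2r]$, and consider its sphere $\|f''\|_\infty=1$. By compactness, $\|f\|_\infty\ge\mu$ on this sphere for some $\mu>0$. Choose $\eta$ in Theorem \ref{family} with $C\eta<2\mu$. By the Borsuk--Ulam theorem, there is an $f$ on the sphere with $\Sigma(o_f)=\Sigma(o_{-f})$. Changing its sign if necessary, we have $\max f\ge\mu$. Then $\mathcal R(o_f\oplus o_{-f})\ge2\mu-C\eta>0$.

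(iii) Use the targets $o_A\oplus o_B$ from (\ref{sets}). The first part of such a target depends only on $A$, and the second only on $B$. If $A\subset B$, then $V=0$. If $A\not\subset B$, apply Theorem \ref{family}(iii) to any strategy and any optimal response. Its left side is zero, so the Cauchy--Schwarz inequality gives $V\ge c_1n^{-4}$, with $c_1>0$ depending only on the data. Take the largest $n$ with $c_1n^{-4}>2\varepsilon$. The protocol then decides whether $A$ is disjoint from the complement of $B$, and Proposition \ref{disj} applies.\hfill$\Box$

\begin{remark}
Theorem \ref{family} also applies to a linear quadratic game with multiplicative noise and a sign constraint, the type of constraint that motivates \cite{ZZ}. Let $\Gamma_1=(-\infty,0]$, $x_0>0$, $\nu\in\R$, and
\[
\dd x=\big(-\tfrac12\nu^2x+\bu+w\big)\dd t+\nu x\,\dd W,\qquad\mathcal J_2=\tfrac12\E\Big[\int_0^Tw^2\dd t+x(T)^2\Big].
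\]
Put $Z(t)=\exp(\nu W(t)-\nu^2t)$, so that $Z^2$ is a martingale. Divide the state and both controls by $Z$, and pass to the measure $Z(T)^2\dd\mathbb P$. This preserves the cone $\Gamma_1$ and the gain bound, and turns the game into (Q) with (H) in force. Since our proof is pathwise, Theorem \ref{family} and (\ref{sets}) hold in the new variables. Reflection gives the no-shorting case $\Gamma_1=[0,\infty)$ with $x_0<0$.
\end{remark}

\section{Conclusions and remarks}\label{sec4}

For the games (Q) and (L), the reduction to $(x,p)$ describes the implementable plans exactly when $\Gamma_1=\R$. When $\Gamma_1$ is a nondegenerate compact interval, it admits plans that cannot be implemented and gives incorrect values for some tracking costs. No finite-dimensional state with the regularity in Theorem \ref{nored} corrects it. Appendix \ref{appB} shows what does work: one can record the follower's whole continuation value function under the strongest threat. Up to a constant factor in the number of bits, nothing smaller is possible.

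These results do not contradict the maximum principles in \cite{BCS,ZZ} as conditional statements, since there the follower's Hamiltonian system is assumed to determine his response to every strategy. They show that this hypothesis, which Proposition \ref{free} does not need, cannot be dispensed with under a convex constraint. Our lower bounds concern reductions valid for a whole class of leader's costs. For one particular cost, the optimal plan may still have a simple description.

Three questions remain open. (i) Our upper bound covers deterministic plans implemented by nonrandom strategies; we do not have one for random plans. (ii) We do not know the optimal exponent when the state has dimension at least two. (iii) If the controls enter the diffusion, the follower's value function is smoothed by the noise, and it would be interesting to know whether fewer bits then suffice.

\appendix

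\section{Two quoted results}

\begin{proposition}[Bronshtein \cite{B}]\label{bron}
For each $M>0$ there is a constant $C_M$ with the following property. For $0<\epsilon\le1$, the concave functions on $[0,1]$ which are bounded by $M$ and $M$-Lipschitz can be covered by at most $\exp(C_M\epsilon^{-1/2})$ balls of radius $\epsilon$ in the uniform norm.
\end{proposition}

\begin{proposition}[Kalyanasundaram and Schnitger \cite{KS}]\label{disj}
Suppose that two parties each hold a subset of an $n$-element set. Any randomized protocol which decides whether the subsets are disjoint, with error probability at most $1/3$, exchanges at least $cn$ bits in the worst case, where $c>0$ is an absolute constant.
\end{proposition}

The counting argument after (\ref{sets}) is the fooling set method of communication complexity \cite{KN}. Ancona, Cannarsa and Nguyen \cite{ACN} estimated the metric entropy of solutions of Hamilton--Jacobi equations, using semiconcavity for upper bounds and regular solutions for lower bounds. We use the same two ideas here.

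\section{The proof of the upper bound in Theorem \ref{main}}\label{appB}

\paragraph{Proof.}
Let $\mathcal I_+=\{o\in\mathcal I:\Phi'(x_o(T))\ge0\}$. In case (L) this is all of $\mathcal I$. In case (Q) the remaining plans are treated by reflection and given separate classes. It is therefore enough to partition $\mathcal I_+$.

Put $\Psi(x)=x$ in case (L) and $\Psi(x)=\frac12(x^+)^2$ in case (Q). Then $\Psi$ is nondecreasing, $\Psi\le\Phi$, and $\Psi(x_o(T))=\Phi(x_o(T))$ for $o\in\mathcal I_+$.

Implementable plans are uniformly bounded. Indeed, in case (Q) comparison with the response $w=0$ bounds $|x_o(T)|$. In both cases, (\ref{FO}) then bounds $|v|$.

\medskip
(\textbf{The strongest threat}) For a plan $o=(u,v)$, put
\[
\pi_o(t,y)=\min\{b-u(t),K|y|\}.
\]
For a deterministic control $w\in L^2(0,T)$, let $y$ solve
\begin{equation}\label{maxdyn}
\dot y=\pi_o(t,y)+w-v
\end{equation}
with $y(0)=0$, and define
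\[
\bar J_o(w)=\frac12\int_0^Tw^2\dd t+\Psi\big(x_o(T)+y(T)\big).
\]
We claim that $v$ minimizes $\bar J_o$ when $o\in\mathcal I_+$.

Let $\bu$ be a nonrandom strategy implementing $o$, and put $J^*=\mathcal J_2(\bu,v)=\bar J_o(v)$. Since $\bu(t,x_o+y)-u\le\pi_o(t,y)$, the comparison theorem for scalar differential equations gives $x^w(T)\le x_o(T)+y(T)$. It is thus enough to show that
\[
\tfrac12\|w\|_{L^2}^2+\Psi(x^w(T))\ge J^*.
\]
This is the optimality of $v$, except in case (Q) with $x^w(T)<0$. Consider that case. If $x_o(T)=0$, then $v=0$ by (\ref{FO}), so $J^*=0$. If $x_o(T)>0$, then by continuity some convex combination $w_1$ of $v$ and $w$ has $x^{w_1}(T)=0$. Hence
\[
\tfrac12\|v\|_{L^2}^2<J^*\le\tfrac12\|w_1\|_{L^2}^2\le\tfrac12\max\{\|v\|_{L^2}^2,\|w\|_{L^2}^2\},
\]
which gives $J^*\le\frac12\|w\|_{L^2}^2$. The claim is proved.

\medskip
(\textbf{Truncation}) For any plan $o$, the infimum of $\bar J_o$ may be restricted to $-M\le w\le0$, with $M$ depending only on the data. First, replacing $w$ by $\min\{w,0\}$ does not increase either term of the cost. Next, when $w\le0$ the terminal state is at most $x_0+bT$. On such controls the terminal cost is therefore Lipschitz for the $L^1$ norm, with some constant $M$. Replacing $w$ by $\max\{w,-M\}$ saves at least as much running cost as it adds to the terminal cost.

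For plans in $\mathcal I$ and their splices, the truncated controls give $|y(t_0)|\le R$, with $R$ depending only on the data. The same truncation, with a larger $M$, applies to the problem on $[t_0,T]$ started from any point of $[-R,R]$.

\medskip
(\textbf{A sufficient record}) For $o\in\mathcal I_+$, define, with the dynamics (\ref{maxdyn}),
\begin{align*}
G_o(z)&=\inf\Big\{\frac12\int_0^{t_0}(w^2-v^2)\dd t:\ y(0)=0,\ y(t_0)=z\Big\},\\
H_o(z)&=\inf\Big\{\frac12\int_{t_0}^T(w^2-v^2)\dd t+\Psi(x_o(T)+y(T))-\Psi(x_o(T)):\ y(t_0)=z\Big\}.
\end{align*}
The claim above says that $G_o+H_o\ge0$. Taking $w=v$ gives $G_o(0)\le0$ and $H_o(0)\le0$, so $H_o(0)=0$. By truncation and Gronwall's inequality, $H_o$ is $C$-Lipschitz on $[-R,R]$.

Let $o,o'\in\mathcal I_+$, and write $\hat o=(\hat u,\hat v)=o\oplus o'$. For $0<\epsilon<1$, the function
\[
\pi^\epsilon(t,y)=\frac{1-\epsilon}\epsilon\int_{|y|-\epsilon}^{|y|}\min\{b-\hat u(t),Kz^+\}\dd z
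\]
defines a strategy in $\mathcal U$ supporting $\hat o$, and $|\pi^\epsilon-\pi_{\hat o}|\le C\epsilon$. For every control, the terminal states under $\pi^\epsilon$ and $\pi_{\hat o}$ differ by at most $C\epsilon$. We use $\Phi\ge\Psi$ pathwise, apply the truncation with $\Psi(\cdot-C\epsilon)$ in place of $\Psi$, and let $\epsilon\to0$. This gives
\[
\mathcal R(\hat o)\le\frac12\int_0^T\hat v^2\dd t+\Phi(x_{\hat o}(T))-\inf_{-M\le w\le0}\bar J_{\hat o}(w).
\]
All states on the right side are uniformly bounded, and $x_{\hat o}(T)-x_{o'}(T)=x_o(t_0)-x_{o'}(t_0)$. Replace $x_{\hat o}(T)$ by $x_{o'}(T)$ in both terminal costs and split the cost at $t_0$. Since $G_o\ge-H_o$, we obtain
\begin{align}
\mathcal R(o\oplus o')&\le C|x_o(t_0)-x_{o'}(t_0)|-\inf_{|z|\le R}\big[G_o(z)+H_{o'}(z)\big]\notag\\
&\le C|x_o(t_0)-x_{o'}(t_0)|+\sup_{|z|\le R}|H_o(z)-H_{o'}(z)|.\label{suff}
\end{align}

\medskip
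(\textbf{Semiconcavity}) We show that
\begin{equation}\label{semi}
H_o(z+h)+H_o(z-h)-2H_o(z)\le\frac{Ch^2}{|z|},\qquad0<|z|\le R,\quad0<h\le|z|/2.
\end{equation}
Let $-M\le w\le0$, and let $y$ be its trajectory from $y(t_0)=z$. The speed of $y$ is uniformly bounded. So, for $\tau=c|z|$ with $c$ small, we have $\tau\le T-t_0$ and $|y-z|\le|z|/2$ on $[t_0,t_0+\tau]$. Put
\[
y^\pm(t)=y(t)\pm h\big(1-(t-t_0)/\tau\big)^+.
\]
These paths start from $z\pm h$. They solve (\ref{maxdyn}) with controls that equal $w$ after $t_0+\tau$, and before that time equal
\[
w^\pm=w\mp h/\tau-\pi_o(t,y^\pm)+\pi_o(t,y).
\]
On $[t_0,t_0+\tau]$ the three paths lie in one closed half-line, on which $\pi_o(t,\cdot)$ is concave. Thus $w^++w^--2w\ge0$. Since $w\le0$,
\begin{align*}
\tfrac12(w^+)^2+\tfrac12(w^-)^2-w^2&=w(w^++w^--2w)+\tfrac12(w^+-w)^2+\tfrac12(w^--w)^2\\
&\le(h/\tau+Kh)^2.
\end{align*}
The three terminal states coincide. Integrating over $[t_0,t_0+\tau]$ and taking the infimum over $w$ proves (\ref{semi}).

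\medskip
(\textbf{Counting}) Let $s=2^{-j}R$ with $j\ge1$. By (\ref{semi}) and the continuity of $H_o$, the two functions
\[
\xi\longmapsto s^{-1}H_o\big(\pm s(1+\xi)\big)-C\xi^2,\qquad0\le\xi\le1,
\]
are concave. They are bounded and Lipschitz uniformly in $o$ and $j$, because $H_o$ is $C$-Lipschitz and $H_o(0)=0$. For $s\ge\delta$, Proposition \ref{bron} shows that $C(s/\delta)^{1/2}$ bits specify $H_o$ within $\delta$ on $s\le|z|\le2s$. Summing over these dyadic values of $s$ gives $C\delta^{-1/2}$ bits in total. On the remaining set we have $|z|\le2\delta$, and so $|H_o|\le C\delta$.

A further $C\log(1/\delta)$ bits specify $x_o(t_0)$ within $\delta$. By (\ref{suff}), two plans with the same record satisfy $\mathcal R(o\oplus o')\le C\delta$. Replacing $\delta$ by $\delta/C$ completes the proof.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{ACN} F. Ancona, P. Cannarsa and K. T. Nguyen, Quantitative compactness estimates for Hamilton--Jacobi equations, \emph{Arch. Ration. Mech. Anal.} 219 (2016), 793--828.

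\bibitem{BCS} A. Bensoussan, S. Chen and S. P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games, \emph{SIAM J. Control Optim.} 53 (2015), 1956--1981.

\bibitem{B} E. M. Bronshtein, $\varepsilon$-entropy of convex sets and functions, \emph{Siberian Math. J.} 17 (1976), 393--398.

\bibitem{DT} M. Doepke and R. M. Townsend, Dynamic mechanism design with hidden income and hidden actions, \emph{J. Econom. Theory} 126 (2006), 235--285.

\bibitem{FP} A. Fernandes and C. Phelan, A recursive formulation for repeated agency with history dependence, \emph{J. Econom. Theory} 91 (2000), 223--247.

\bibitem{HHHP} C. Hern\'andez, N. Hern\'andez-Santib\'a\~nez, E. Hubert and D. Possama\"{\i}, Closed-loop equilibria for Stackelberg games: a story about stochastic targets, arXiv:2406.19607.

\bibitem{KS} B. Kalyanasundaram and G. Schnitger, The probabilistic communication complexity of set intersection, \emph{SIAM J. Discrete Math.} 5 (1992), 545--557.

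\bibitem{KN} E. Kushilevitz and N. Nisan, \emph{Communication Complexity}, Cambridge University Press, 1997.

\bibitem{M} J. A. Mirrlees, The theory of moral hazard and unobservable behaviour: Part I, \emph{Rev. Econom. Stud.} 66 (1999), 3--21.

\bibitem{PC} G. P. Papavassilopoulos and J. B. Cruz, Jr., Nonclassical control problems and Stackelberg games, \emph{IEEE Trans. Automat. Control} 24 (1979), 155--166.

\bibitem{S} H. von Stackelberg, \emph{Marktform und Gleichgewicht}, Springer, Vienna, 1934.

\bibitem{ZZ} L. Zhang and W. Zhang, Global solutions of stochastic Stackelberg differential games under convex control constraint, arXiv:2107.09315.

\end{thebibliography}

\end{document}
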